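# A Polylogarithmic Approximation Algorithm for Multi-Level Facility Location with Hard Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the metric $k$-level facility location problem with hard capacities, every client is routed through one open facility on each of $k$ levels. A facility may be opened only once and can carry a limited number of clients. The best published approximation guarantee grows linearly with $k$. We give a randomized $O(\log^4 n)$-approximation algorithm for clients of unit demand, where $n$ is the number of clients and facilities. Capacities and facility costs are arbitrary, $k$ is part of the input, every client is served, and no capacity is exceeded. The cost guarantee and the polynomial running time hold in expectation. This is the first guarantee that is polylogarithmic in the size of the instance, and it improves on the linear bound whenever $k$ grows faster than $\log^4 n$.

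## 1 Introduction

Goods in a supply chain pass through several kinds of facility, as does traffic in an access network. Whoever designs such a system must weigh the cost of the facilities against the cost of moving demand between them.

When facilities have unlimited capacity, the number of levels has little effect on how well this can be done. Aardal, Chudak and Shmoys [ACS99] find a solution within a factor of 3 of optimal for any number of levels, by sending whole clusters of clients along a single path. Edwards [Edw01] studies reductions and a $p$-median variant built on the same idea, and names facility capacities as the leading extension left open.

With capacities, a cluster can no longer follow one path. It may have to spread over many small facilities on one level and gather at an expensive facility on the next. Some levels may have no capacity to spare at all. We show that a polylogarithmic guarantee is still possible, however many levels there are.

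### 1.1 Capacitated Multi-Level Facility Location

#### Problem Statement

The input consists of a set $D$ of $N$ clients, a set $F$ of facilities partitioned into levels $F_1,\dots,F_k$, and a metric $c$ on $D\cup F$. Distinct points may be at distance zero. Facility $i$ has a cost $f_i\ge 0$ and an integer capacity $u_i$, which we may take to be at most $N$. All data are rational, and $n=|D|+|F|$.

A feasible solution opens a set of facilities and gives each client $j$ a route $(j,i_1,\dots,i_k)$ through open facilities $i_t\in F_t$. At most $u_i$ routes may contain facility $i$. We number the levels in the order in which they are visited, which is the reverse of [Edw01].

The *facility cost* of a solution is the sum of $f_i$ over its open facilities, and its *service cost* is the total length of its routes. We minimize the sum of the two. An instance is feasible exactly when every level has total capacity at least $N$, and we assume that this is so.

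#### Integer Programming Formulation

Let $\mathcal P=F_1\times\dots\times F_k$, and let $c_{Pj}$ be the length of the route of client $j$ through $P\in\mathcal P$. The problem is

$$
\begin{aligned}
\min\quad&\sum_{i\in F} f_iy_i+\sum_{P\in\mathcal P}\sum_{j\in D}c_{Pj}x_{Pj}\\
\text{s.t.}\quad&\sum_{P\in\mathcal P}x_{Pj}=1&&\text{for each }j\in D,\\
&\sum_{j\in D}\sum_{P\ni i}x_{Pj}\le u_iy_i&&\text{for each }i\in F,\\
&x_{Pj},\,y_i\in\{0,1\}.
\end{aligned}
$$

Once $y$ is fixed, this is a minimum-cost flow problem with integer capacities. It is therefore enough to find open facilities that support a cheap fractional routing. The linear relaxation does not find them: its integrality gap is unbounded even for $k=1$, and even with the constraints $\sum_{P\ni i}x_{Pj}\le y_i$ added [STA97].

#### Previous Work

For one level with arbitrary hard capacities, Pál, Tardos and Wexler [PTW01] obtained the first constant guarantee by local search. Bansal, Garg and Gupta [BGG12] lowered the constant to 5. An, Singh and Svensson [ASS17] gave the first constant guarantee based on linear programming.

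For many levels, Bumb and Kern [BK01] obtain a constant guarantee when capacities are *soft*, meaning that any number of copies of a facility may be bought. For hard capacities, the best published guarantee known to us is

$$k+2+\sqrt{k^2+2k+5}+\epsilon$$

for any $\epsilon>0$, due to Du, Wang and Xu [DWX10]. When $k$ is part of the input, this can be linear in $n$.

Additional levels make the problem harder even without capacities. Krishnaswamy and Sviridenko [KS12] rule out a guarantee below $1.61$ for general $k$ unless $NP\subseteq DTIME(n^{O(\log\log n)})$. For one level, Hajiaghayi, Mahdian and Mirrokni [HMM26] come arbitrarily close to $1.463\ldots$.

### 1.2 The Result

Our main result is Theorem 11. Suppose that some feasible solution has facility cost $F^*$ and service cost $C^*$. In expected polynomial time, our algorithm finds a feasible solution of expected cost

$$O(\log^4 n)\,F^*+O(\log^3 n)\,C^*.$$

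Corollary 12 extends this to facilities whose cost is any nondecreasing function of their load. For $k=O(\log^4 n)$, the bound of [DWX10] remains at least as good as ours.

We first embed the metric in a tree. On a tree, a dynamic program can route almost all of any given demand. The difficulty is the remainder, since there may be no spare capacity near it.

To create spare capacity, we work with a distribution for the load of each subtree on each level. We promise each subtree a quantile of its distribution, and we use slightly more generous quantiles for deeper subtrees. These promises need not be consistent. Some nodes are promised more than their children, and have a deficit. Others are promised less, and have a surplus.

Suppose that the distributions come from a random feasible solution. That solution fills each deficit a little more often than it draws on any surplus beneath it. The deficits can then be filled from the surpluses with room to spare, so an approximate repair yields an exactly feasible solution. If no cheap repair exists, we obtain an inequality that cuts off the distributions, and we try again.

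Several of the tools are standard.

- The tree embedding is that of Fakcharoenphol, Rao and Talwar [FRT04]. Its use with dynamic programming to respect hard capacities is familiar from capacitated $k$-median [ABM+19].
- The method of either rounding a point or cutting it off goes back to Carr, Fleischer, Leung and Phillips [CFLP00].
- The closest precedent is [ASS17], which for one level derives a partial assignment from a fractional point and tests whether it can be completed.

What we add is the use of quantiles graded by depth to create slack (Lemmas 7 and 9), and a tractable family of repairs that works across all levels (Lemma 6).

## 2 Reductions

### 2.1 Trees

**Definition 1.** A *tree instance of depth $H\ge1$* is one whose metric is given by a rooted tree $T$ of the following form. The leaves are the points of $D\cup F$, and all have depth $H$. For some $W\ge0$, each node $v$ of depth $d(v)$ has weight $w_v=W2^{-d(v)}$. The edge from $v$ to its parent has length $w_v$.

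**Theorem 1.** [FRT04] *Consider a metric on at most $n$ points in which distances between distinct points lie in $[c_{\min},c_{\max}]$, with $c_{\min}>0$. In polynomial time one can sample a tree of the above form, with these points as leaves and depth $O(1+\log(c_{\max}/c_{\min}))$. The tree shortens no distance, and stretches each distance by a factor $O(\log n)$ in expectation.*

**Lemma 2.** *There is an $H_0=O(\log n)$ with the following property. Suppose that, on tree instances with at most $n$ leaves and depth at most $H_0$, we can find a solution of cost at most $\alpha F^*+\beta C^*$ for every feasible solution with costs $F^*,C^*$. Then on general instances we can find one of expected cost $\alpha F^*+O(\beta\log n)C^*$, using polynomially many calls.*

*Proof.* Fix a feasible solution, and let $L$ be the longest single step on any of its routes. We try every pairwise distance as $L$ and keep the best feasible result.

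Join two points if their distance is at most $L$. Each route of the fixed solution stays in one connected component, so we solve the components that contain clients separately. Each has diameter at most $nL$.

If $L=0$, each component is a tree instance with $H=1$ and $W=0$. Otherwise, add $L/n^2$ to every distance between distinct points. The fixed solution has $Nk\le n^2$ steps, so its service cost rises by at most $L\le C^*$. All distances within a component now lie in $[L/n^2,2nL]$.

Theorem 1 gives trees of depth $O(\log n)$ on which the fixed solution has expected service cost $O(\log n)C^*$. A solution for the trees costs no more in the original metric. □

Until Theorem 11 we consider only tree instances. We write $r$ for the root, $\operatorname{ch}(v)$ for the children of $v$, and $N_v$ for the number of clients in the subtree of $v$.

### 2.2 Supplies

It helps to think of the levels as times $t=0,1,\dots,k$, with the clients forming level 0. For a facility $i\in F_t$ put $u_i(t)=u_i$, and for a client $j$ put $u_j(0)=1$. All other values $u_v(t)$ at leaves are zero.

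For a function $g$ of time, let
$$\operatorname{Var}(g)=\sum_{t=1}^k|g(t)-g(t-1)|.$$
For a family $s=(s_v)_{v\in T}$ of nonnegative functions of time, define
$$\operatorname{fac}(s)=\sum_{i\in F:\ s_i\not\equiv0}f_i,\qquad \operatorname{ser}(s)=\sum_{v\ne r}w_v\operatorname{Var}(s_v).$$

The *load* $\ell$ of a feasible solution is the family in which $\ell_v(t)$ counts the routes whose stop at time $t$ lies in the subtree of $v$. Clearly $\operatorname{fac}(\ell)$ is at most the facility cost. At least $|\ell_v(t)-\ell_v(t-1)|$ routes cross the edge above $v$ between times $t-1$ and $t$, so $\operatorname{ser}(\ell)$ is at most the service cost.

The load of a node equals the total load of its children. We can afford to relax this to an inequality.

**Definition 2.** A *supply* is a family $s$ of nonnegative real functions such that, at all times,
$$s_r=N,\qquad s_v\le\sum_{b\in\operatorname{ch}(v)}s_b\ \text{ for internal }v,\qquad s_v\le u_v\ \text{ for leaves }v.$$

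**Lemma 3.** *Given a supply $s$, we can find in polynomial time a feasible solution of cost at most $\operatorname{fac}(s)+4\operatorname{ser}(s)$.*

*Proof.* We construct $x\le s$ from the top down, with $x_r=N$ and $x_v=\sum_{b\in\operatorname{ch}(v)}x_b$. Suppose that $x_v$ is known. Split $x_v(0)$ among the children in any way that respects the bounds $s_b(0)$. At time $t\ge1$, first give child $b$ the amount $\min\{x_b(t-1),s_b(t)\}$. If these amounts total more than $x_v(t)$, lower some of them. If they total less, raise some of them within the bounds $s_b(t)$.

The total decrease among the children at time $t$ is at most
$$\sum_{b\in\operatorname{ch}(v)}\big(s_b(t-1)-s_b(t)\big)^++\big(x_v(t-1)-x_v(t)\big)^+.$$
Let $\operatorname{dec}_d$ denote total decrease, summed over all times and all nodes of depth $d$. Then $\operatorname{dec}_0(x)=0$ and $\operatorname{dec}_d(x)\le\operatorname{dec}_d(s)+\operatorname{dec}_{d-1}(x)$. The values of $x$ at any one depth always sum to $N$, so increases and decreases balance. Hence
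$$\operatorname{ser}(x)=2\sum_{d=1}^H W2^{-d}\operatorname{dec}_d(x)\le4\sum_{d=1}^H W2^{-d}\operatorname{dec}_d(s)\le4\operatorname{ser}(s).$$

At time 0, $x$ places one unit on each client. At time $t\ge1$, it places $N$ units on $F_t$ within the capacities. On a tree, the placement at time $t-1$ can be transported to the placement at time $t$ at cost $\sum_{v\ne r}w_v|x_v(t)-x_v(t-1)|$. Together these transports form a fractional routing of cost $\operatorname{ser}(x)$.

We open the facilities with $s_i\not\equiv0$ and compute an integral minimum-cost flow through them. □

## 3 Drafts and Patches

We fix the parameters
$$\varepsilon=\frac1{12H},\qquad\delta=\frac\varepsilon H,\qquad M=\left\lceil3\varepsilon^{-2}\ln(8k|T|)\right\rceil,$$
where $|T|$ is the number of nodes of $T$.

### 3.1 Drafts

A draft is a proposed supply that may fail the inequality at internal nodes.

**Definition 3.** A *draft* is a family $a$ with values in $\{0,\dots,N\}$ such that $a_r\equiv N$, $a_v(0)=N_v$ for all $v$, and $a_v\le u_v$ for leaves $v$.

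Given a draft, put $A_v=\sum_{b\in\operatorname{ch}(v)}a_b$ for internal $v$, and $A_v=u_v$ for leaves. The *deficit* and the *surplus* of $v$ are the functions
$$\Delta_v=(a_v-A_v)^+,\qquad S_v=(A_v-a_v)^+.$$
Leaves have no deficit. At any time at most one of $\Delta_v$ and $S_v$ is positive, and at time 0 both vanish.

It is convenient to keep all surpluses at leaves. Form a tree $T^+$ by giving each internal node $v$ an extra leaf child $v^\circ$ of weight $w_v/2$. For a leaf $v$ of $T$, put $v^\circ=v$. We call $v^\circ$ the *store* of $v$, and write $\operatorname{ch}^+(v)$ for the children of $v$ in $T^+$.

### 3.2 Patches

Fix a draft. A patch carries surplus up the tree to one node with a deficit. It is assembled from blocks, each of which delivers a constant amount during an interval of time.

**Definition 4.** Let $v\ne r$ be a node of $T^+$, let $I\subseteq\{1,\dots,k\}$ be an interval, and let $h\in\{0,\dots,N\}$. A *block for $(v,I)$ of height $h$* is defined recursively.

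a. If $v$ is the store of a node $g$, then the block has no parts. It exists exactly when $h\le S_g(t)$ for all $t\in I$.

b. If $v$ is internal, then the block consists of a partition of $I$ into intervals $J$, together with a block for $(b,J)$ for every part $J$ and every $b\in\operatorname{ch}^+(v)$. For each $J$, the heights of these blocks sum to $h$.

The *price* of the block is $w_vh$ plus the prices of its parts. If $v$ is a facility and $h>0$, we add the *facility term* $Mf_v$.

By induction, a block can be lowered to any smaller height without raising the height of any block inside it. This does not raise its price.

**Definition 5.** A *patch* $\pi$ at an internal node $v$ consists of a partition of $\{1,\dots,k\}$ into intervals $J$, together with a block for $(b,J)$ for every part $J$ and every $b\in\operatorname{ch}^+(v)$. Its *yield* $Y^\pi(t)$ is the total height of these blocks for the part containing $t$. We require $Y^\pi\le\Delta_v$. The price of $\pi$ is the total price of these blocks, and $\Pi_v$ is the set of patches at $v$.

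For each proper descendant $g$ of $v$ in $T^+$ and each time $t\ge1$, exactly one block inside $\pi$ belongs to $g$ and covers $t$. Call its height $Z^\pi_g(t)$. Put $Z^\pi_g(0)=0$, and put $Z^\pi_g\equiv0$ for all other nodes $g$. The *draw* of $\pi$ on a node $g$ of $T$ is $R^\pi_g=Z^\pi_{g^\circ}$, and it satisfies $R_g^\pi\le S_g$.

A patch at $v$ draws only on proper descendants of $v$, since $R_v^\pi\le\min\{\Delta_v,S_v\}=0$. Also, a block of height $h$ contributes at most $2h$ to the variation at its node. Therefore
$$\sum_{g}w_g\operatorname{Var}(Z^\pi_g)\le2\cdot(\text{price of }\pi\text{ without its facility terms}).\tag{3.1}$$

**Lemma 4.** *Given nonnegative rationals $\gamma$, $\alpha_t$ and $\beta_{gt}$, we can find in polynomial time a patch $\pi\in\Pi_v$ that minimizes*
$$\gamma\operatorname{price}(\pi)+\sum_{g,t}\beta_{gt}R^\pi_g(t)-\sum_t\alpha_tY^\pi(t).$$

*Proof.* Let $V(g,I,h)$ be the least value of the first two terms over blocks for $(g,I)$ of height $h$. There are $O(|T|k^2N)$ such triples, and the value at a store is immediate.

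For internal $g$, let $U(g,J,h)$ be the minimum of $\sum_{b\in\operatorname{ch}^+(g)}V(b,J,h_b)$ subject to $\sum_bh_b=h$. It is computed by adding the children one at a time, as in the knapsack problem. Then $V(g,I,h)$ equals $\gamma w_gh$ plus the minimum of $\sum_JU(g,J,h)$ over partitions of $I$ into intervals. This is a shortest path computation.

Finally, give each interval $J$ the value
$$\min\Big\{U(v,J,h)-h\sum_{t\in J}\alpha_t\ :\ 0\le h\le\min_{t\in J}\Delta_v(t)\Big\},$$
and find the best partition of $\{1,\dots,k\}$ in the same way. □

### 3.3 Patches from Feasible Solutions

We next show that every feasible solution gives cheap patches for every draft. Fix a draft $a$ and the load $\ell$ of a feasible solution, and put $\Gamma=\operatorname{ser}(\ell)+\operatorname{ser}(a)$.

For each node $v$ of $T$, define $z_v=(\ell_v-a_v)^+$. For internal $v$, define also
$$q_v=\big(\min\{\ell_v,a_v\}-A_v\big)^+,\qquad z_{v^\circ}=\big(\min\{\ell_v,A_v\}-a_v\big)^+.$$
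Here $q_v$ is the part of the deficit that the solution fills, and $z_{v^\circ}$ is the part of the surplus that it uses. All these functions are integral and vanish at time 0, and $z_r\equiv0$. From the definitions,
$$q_v\le\Delta_v,\ \text{ with equality whenever }\ell_v\ge a_v.\tag{3.2}$$
Similarly, for every node $v$ of $T$, including the leaves,
$$z_{v^\circ}\le S_v,\ \text{ and }z_{v^\circ}=0\text{ whenever }\ell_v\le a_v.\tag{3.3}$$
For internal $v$, checking the two cases $a_v\ge A_v$ and $a_v<A_v$ gives
$$z_v+q_v-z_{v^\circ}=(\ell_v-A_v)^+\le\sum_{b\in\operatorname{ch}(v)}z_b.$$
That is,
$$z_v+q_v\le\sum_{b\in\operatorname{ch}^+(v)}z_b.\tag{3.4}$$

Both $\operatorname{Var}(q_v)$ and $\operatorname{Var}(z_{v^\circ})$ are at most $\operatorname{Var}(\ell_v)+\operatorname{Var}(a_v)+\sum_{b\in\operatorname{ch}(v)}\operatorname{Var}(a_b)$. Also $\operatorname{Var}(z_v)\le\operatorname{Var}(\ell_v)+\operatorname{Var}(a_v)$. A child has half the weight of its parent, and $\ell_r$ and $a_r$ are constant. It follows that
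$$\sum_{v\text{ internal}}w_v\operatorname{Var}(q_v)\le3\Gamma,\qquad\sum_{b\in T^+,\ b\ne r}w_b\operatorname{Var}(z_b)\le\tfrac52\Gamma.\tag{3.5}$$

We break $q_v$ into units. For each $m\ge1$ and each maximal interval on which $q_v\ge m$, create a *token of $v$* that is alive on that interval. Exactly $q_v(t)$ tokens of $v$ are alive at time $t$, and $v$ has at most $\operatorname{Var}(q_v)$ tokens in all.

At each time, every live token will be sent down the tree from its own node to a store. A token is *present* at $g$ if it is a live token of $g$, or if it is sent to $g$ by the parent of $g$. It makes a *move at $g$* if it is present at $g$ at two consecutive times and is sent to different children. The weight of this move is $w_g$.

**Lemma 5.** *The tokens can be sent so that at most $z_b(t)$ of them are sent to each node $b$ at each time $t$, and the total weight of all moves is at most $5\Gamma$.*

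*Proof.* Treat the internal nodes $g$ from the top down, and treat the times in increasing order. At most $z_g(t)+q_g(t)$ tokens are present at $g$ at time $t$. By (3.4), the children have room for all of them.

Among the tokens that were sent to child $b$ at time $t-1$ and are still present at $g$, send as many to $b$ as the bound $z_b(t)$ permits. This displaces at most $(z_b(t-1)-z_b(t))^+$ tokens. Send the displaced and the newly present tokens to any children that have room.

There are at most $\sum_{b\in\operatorname{ch}^+(g)}\operatorname{Var}(z_b)$ moves at $g$. Since $w_g=2w_b$, the bound follows from (3.5). □

The tokens do not yet form blocks, because they move at unrelated times. We will cut time into intervals in which few tokens move, and discard those that do.

**Lemma 6.** *There are patches $\pi_v\in\Pi_v$, one for each internal node $v$, such that*

a. *$Y^{\pi_v}(t)\ge(1-\varepsilon)\Delta_v(t)$ whenever $\ell_v(t)\ge a_v(t)$;*

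b. *the total draw $\sum_vR^{\pi_v}_g(t)$ is at most $S_g(t)$, and is zero whenever $\ell_g(t)\le a_g(t)$; and*

c. *the total price is at most $HM\operatorname{fac}(\ell)+132H^2\Gamma$.*

*Proof.* Send the tokens as in Lemma 5. We leave facility terms out of all prices until the last paragraph.

*Claim.* Let $X$ be a set of tokens, each of which is sent to the node $g$ at every time of an interval $I$. Let $\mu$ be the total weight of their moves between times of $I$, at $g$ and its descendants. Then there is a block for $(g,I)$ with the following properties.

- Its height lies between $(1-\delta)^{H-d(g)}|X|$ and $|X|$.
- Its height at each store and time is at most the number of tokens of $X$ sent there.
- Its price is at most $2w_g|X|+\mu/\delta$.

We prove the claim by induction from the leaves. The case $X=\emptyset$ is trivial. If $g$ is a store, then a block of height $|X|$ exists by Lemma 5 and (3.3).

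Suppose that $g$ is internal, and that the tokens of $X$ make $m$ moves at $g$ within $I$. From left to right, cut $I$ into maximal intervals $J$ within which they make at most $\delta|X|$ moves at $g$. Each interval but the last, together with the step that follows it, contains more than $\delta|X|$ such moves. So there are at most $1+m/(\delta|X|)$ intervals.

Let $X_{bJ}$ be the set of tokens of $X$ that are sent to child $b$ throughout $J$. For each $J$ these sets are disjoint, and their total size is at least $(1-\delta)|X|$. Apply the claim to each of them. Let $h$ be the least total height obtained for any $J$, and lower the blocks for the other intervals to total height $h$. The result is a block for $(g,I)$ with the first two properties.

No move below $g$ is counted in two of these applications, and $2w_b=w_g$. The price is therefore at most
$$w_g|X|+\Big(1+\frac m{\delta|X|}\Big)w_g|X|+\frac{\mu-w_gm}\delta=2w_g|X|+\frac\mu\delta.$$
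This proves the claim.

We now build $\pi_v$ from the tokens of $v$. An *event* is the birth or death of such a token, or one of its moves at $v$. Each event belongs to a step between two consecutive times. Tokens alive at time $k$ die in the step from $k$ to $k+1$.

From left to right, cut $\{1,\dots,k\}$ into maximal intervals $J$ that contain at most $\delta q_v(t_J)$ events, where $t_J$ is the first time of $J$. Each $J$, together with the step that follows it, contains at least $\delta q_v(t_J)$ events. For the last interval this holds because every token dies. If the tokens of $v$ make $m_v$ moves at $v$, it follows that
$$\sum_Jq_v(t_J)\le\frac{2\operatorname{Var}(q_v)+m_v}\delta.\tag{3.6}$$

Let $X_J$ be the set of tokens of $v$ that are alive throughout $J$ and make no move at $v$ within $J$. Suppose that $J$ contains $e$ births and $e'$ other events. Since $e+e'\le\delta q_v(t_J)$, every $t\in J$ satisfies
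$$(1-\delta)q_v(t)\le(1-\delta)q_v(t_J)+e\le q_v(t_J)-e'\le|X_J|\le q_v(t).$$

Split $X_J$ according to the child to which its tokens are sent, and apply the claim to each part. By (3.2), the resulting blocks form a patch $\pi_v$. Its yield lies between $(1-\delta)^Hq_v\ge(1-\varepsilon)q_v$ and $q_v$, which gives (a).

Different patches use different tokens. Their total draw on $g$ is thus at most $z_{g^\circ}$, and (3.3) gives (b).

Let $\mu_v$ be the total weight of all moves of tokens of $v$. By the claim and (3.6), the price of $\pi_v$ is at most
$$w_v\sum_Jq_v(t_J)+\frac{\mu_v-w_vm_v}\delta\le\frac{2w_v\operatorname{Var}(q_v)+\mu_v}\delta.$$
By (3.5) and Lemma 5, these prices sum to at most $11\Gamma/\delta=132H^2\Gamma$.

It remains to count the facility terms. By (b), a patch draws on facility $i$ only if $\ell_i\not\equiv0$. It can do so at only one time, so it pays $Mf_i$ at most once. Only the patches at the $H$ proper ancestors of $i$ can draw on $i$. This proves (c). □

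## 4 A Polylogarithmic Approximation Algorithm

We describe a load $\ell$ by the 0-1 vector $p^\ell$ in which
$$p^\ell_{vth}=1\iff\ell_v(t)\ge h,\qquad v\in T,\quad 0\le t\le k,\quad 1\le h\le N.$$
A convex combination of such vectors records, for each subtree and time, the distribution of its load. By convention $p_{v,t,N+1}=0$.

Fix a budget $B\ge0$. Let $Q_B$ be the convex hull of the vectors $p^\ell$ over all loads of feasible solutions that satisfy
$$HM\operatorname{fac}(\ell)+H^2\operatorname{ser}(\ell)\le B.\tag{4.1}$$

Given a rational vector $p$, the following procedure either separates $p$ from $Q_B$ by a hyperplane or finds a feasible solution of cost $O(B)$.

1. **Check the distributions.** We test some simple constraints that hold on $Q_B$.
2. **Choose a draft.** We take a quantile of each distribution, at a threshold that falls with depth.
3. **Solve the patch program.** We look for a mixture of patches that behaves as $p$ predicts.
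4. **Sample patches.** We add a few scaled patches to the draft to obtain a supply, and route the clients.

### Step 1. Check the distributions

We test the constraints
$$
\begin{aligned}
&1\ge p_{vt1}\ge\dots\ge p_{vtN}\ge0,\qquad p_{rth}=1,\\
&p_{v0h}=1\text{ for }h\le N_v,\qquad p_{v0h}=0\text{ for }h>N_v,\\
&p_{vth}=0\text{ for leaves }v\text{ and }h>u_v(t),
\end{aligned}\tag{4.2}
$$
and
$$HM\sum_{t=1}^k\sum_{i\in F_t}f_i\,p_{it1}+H^2\sum_{v\ne r}w_v\sum_{t=1}^k\sum_{h=1}^N|p_{vth}-p_{v,t-1,h}|\le B.\tag{4.3}$$

At $p=p^\ell$, the left side of (4.3) equals the left side of (4.1). Since it is convex in $p$, all of these constraints hold on $Q_B$. If one fails at $p$, we return it as a separating hyperplane. For (4.3), we first fix the sign of each difference to be its sign at $p$.

### Step 2. Choose a draft

For $\theta\in[3/4,1]$, define the thresholds $\theta_d=\theta-3\varepsilon d$ for $0\le d\le H$. They all lie in $[1/2,1]$. Put
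$$a_v(t)=\big|\{h: p_{vth}\ge\theta_{d(v)}\}\big|.$$

**Lemma 7.** *The family $a$ is a draft with $\operatorname{fac}(a)\le2B$, and*
$$p_{v,t,a_v(t)}\ge\theta_{d(v)}\ \text{ if }a_v(t)\ge1,\qquad p_{v,t,a_v(t)+1}<\theta_{d(v)}.\tag{4.4}$$
*In polynomial time we can choose $\theta$ so that $H^2\operatorname{ser}(a)\le4B$.*

*Proof.* Both (4.4) and the conditions for a draft follow from (4.2). If $a_i(t)>0$ for $i\in F_t$, then $p_{it1}\ge1/2$. The bound on $\operatorname{fac}(a)$ then follows from (4.3).

Let $\theta$ be uniform on $[3/4,1]$. The threshold $\theta_{d(v)}$ separates $p_{vth}$ from $p_{v,t-1,h}$ with probability at most $4|p_{vth}-p_{v,t-1,h}|$. By (4.3), the expectation of $H^2\operatorname{ser}(a)$ is at most $4B$. The draft changes only when a threshold crosses a coordinate of $p$, so we can list all the drafts that arise and take the best. □

### Step 3. Solve the patch program

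For this draft, consider the following system. It has a variable $\xi_\pi\ge0$ for each patch $\pi$.

$$
(\mathrm{LP}_{\mathrm{patch}})\qquad
\begin{aligned}
\sum_{\pi\in\Pi_v}\xi_\pi&=1&&\text{for each internal }v,\\
\sum_{\pi\in\Pi_v}\xi_\pi Y^\pi(t)&\ge\big(p_{v,t,a_v(t)}-\varepsilon\big)\Delta_v(t)&&\text{whenever }\Delta_v(t)>0,\\
\sum_\pi\xi_\pi R^\pi_v(t)&\le p_{v,t,a_v(t)+1}\,S_v(t)&&\text{whenever }S_v(t)>0,\\
\sum_\pi\xi_\pi\operatorname{price}(\pi)&\le660B.
\end{aligned}
$$

**Lemma 8.** *In polynomial time we can either find a solution of $(\mathrm{LP}_{\mathrm{patch}})$ with polynomial support, or separate $p$ from $Q_B$.*

*Proof.* Keep the draft fixed, so that $p$ appears only in the right-hand sides.

Suppose first that $p$ is replaced by a vertex $p^\ell$ of $Q_B$. The patches of Lemma 6 then form a solution. Indeed, parts (a) and (b) of that lemma give the second and third constraints. By part (c), (4.1) and Lemma 7, the total price is at most
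$$HM\operatorname{fac}(\ell)+132H^2\operatorname{ser}(\ell)+132H^2\operatorname{ser}(a)\le132B+528B=660B.$$

Now return to the given $p$. Relax the three families of inequalities by a common additive amount $\sigma\ge0$, and minimize $\sigma$. This program is feasible, because every internal node has a patch with all heights zero.

Its dual has polynomially many variables. Apart from sign constraints, it has one constraint for $\sigma$ and one for each patch, and Lemma 4 separates the latter. The ellipsoid method therefore finds an optimal dual solution, and an optimal primal solution with polynomial support [GLS88, Chapter 6].

If the optimum is zero, we are done. Otherwise, regard the objective value of the optimal dual solution as a function $\varphi$ of the vector $p$. This function is affine, and $\varphi(p)>0$. The dual constraints do not involve $p$, so weak duality gives $\varphi(p^\ell)\le0$ at every vertex of $Q_B$. The inequality $\varphi\le0$ thus separates $p$ from $Q_B$. □

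### Step 4. Sample patches

For each internal node $v$, draw $M$ patches from $\Pi_v$ according to $\xi$. All draws are independent. For $0\le d<H$, let
$$\lambda_d=\frac1{\theta_d-2\varepsilon}=\frac1{\theta_{d+1}+\varepsilon}.\tag{4.5}$$
These numbers increase with $d$ and are at most 2.

Give each patch drawn at $v$ the multiplier $\lambda_{d(v)}/M$. Let $Z_v$ and $R_v$ be the sums of $Z^\pi_v$ and $R^\pi_v$ over all drawn patches, taken with these multipliers. Let $Y_v$ be the corresponding sum of yields over the patches drawn at $v$. Finally, put
$$s_v=a_v+Z_v\qquad\text{for each }v\in T.$$

**Lemma 9.** *With probability at least $1/2$, the family $s$ is a supply and $\operatorname{fac}(s)+\operatorname{ser}(s)\le11000B$.*

*Proof.* We use the following Chernoff bound. Consider a sum of independent random variables in $[0,1]$ whose expectation is at most $M$. It exceeds its expectation by more than $\varepsilon M$ with probability at most $e^{-\varepsilon^2M/3}\le1/(8k|T|)$. The same bound holds for falling short by more than $\varepsilon M$.

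Apply this to the variables $Y^\pi(t)/\Delta_v(t)$ when $\Delta_v(t)>0$, and to the variables $R^\pi_v(t)/S_v(t)$ when $S_v(t)>0$. There are at most $k|T|$ sums, and $(\mathrm{LP}_{\mathrm{patch}})$ and (4.4) bound their expectations. With probability at least $7/8$, we therefore have
$$\frac1M\sum_{\pi\text{ drawn at }v}Y^\pi\ge(\theta_{d(v)}-2\varepsilon)\Delta_v,\qquad\frac1M\sum_{\pi\text{ drawn}}R^\pi_v\le(\theta_{d(v)}+\varepsilon)S_v\tag{4.6}$$
for all nodes and times. By Markov's inequality, the drawn patches have total price at most $2640MB$ with probability at least $3/4$. Suppose that both events occur.

The first inequality of (4.6) and the first expression in (4.5) give $Y_v\ge\Delta_v$. Only patches at proper ancestors of $v$ draw on $v$. Hence $R_r=0$, and for $v\ne r$ the relevant multipliers are at most $\lambda_{d(v)-1}/M$. The second inequality of (4.6) and the second expression in (4.5) then give $R_v\le S_v$.

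We check Definition 2. At the root, $s_r=a_r=N$. At a leaf,
$$s_v=a_v+R_v\le a_v+S_v=u_v.$$
At an internal node, the definitions of blocks and patches give $\sum_{b\in\operatorname{ch}(v)}Z_b=Z_v-R_v+Y_v$. Since $A_v-a_v=S_v-\Delta_v$, we obtain
$$\sum_{b\in\operatorname{ch}(v)}s_b-s_v=(S_v-R_v)+(Y_v-\Delta_v)\ge0.$$
So $s$ is a supply.

A facility $i$ that is used by $s$ but not by $a$ contributes $Mf_i$ to the price of some drawn patch. All multipliers are at most $2/M$. By (3.1) and Lemma 7,
$$\operatorname{fac}(s)+\operatorname{ser}(s)\le\operatorname{fac}(a)+\operatorname{ser}(a)+\frac4M\cdot2640MB\le6B+10560B.\qquad\square$$

The conclusion of Lemma 9 can be checked directly, so we repeat the sampling until it holds. Lemma 3 then turns $s$ into a feasible solution of cost $O(B)$.

### The guarantee

**Theorem 10.** *Suppose that a tree instance of depth $H$ has a feasible solution with facility cost $F^*$ and service cost $C^*$. In expected polynomial time we can find a feasible solution of cost*
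$$O\big(H^3\log(nH)\big)\,F^*+O(H^2)\,C^*.$$

*Proof.* We use the following form of the ellipsoid method [GLS88, Chapter 6]. Given a separation oracle for a polytope with 0-1 vertices, it finds a point of the polytope, or correctly reports that the polytope is empty, in oracle-polynomial time.

Run this method on $Q_B$, which lies in a space of polynomial dimension. Answer each query with Steps 1–4, and stop as soon as they produce a solution. Until then, every answer is a correct separating hyperplane of polynomial encoding length.

If the method finishes with a point of $Q_B$, run Steps 1–4 on that point. They cannot separate it from $Q_B$, so they produce a solution. Thus we obtain a solution of cost $O(B)$ whenever $Q_B$ is nonempty.

Let $B^*$ be the least budget for which $Q_B$ is nonempty. Then $B^*\le HMF^*+H^2C^*$, and $B^*$ has polynomial encoding length. Trying $B=0$ and polynomially many powers of two therefore includes some $B\in[B^*,2B^*]$. We return the cheapest solution found. Since $k\le n$ and $|T|\le nH+1$, we have $M=O(H^2\log(nH))$, and the bound follows. □

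**Theorem 11.** *There is a randomized $O(\log^4n)$-approximation algorithm for the metric $k$-level facility location problem with unit demands and arbitrary hard capacities, where $k$ is part of the input. It runs in expected polynomial time and always returns a feasible solution. For every feasible solution with facility cost $F^*$ and service cost $C^*$, its expected cost is at most*
$$O(\log^4n)\,F^*+O(\log^3n)\,C^*.$$

*Proof.* For $H=O(\log n)$, Theorem 10 provides $\alpha=O(\log^4n)$ and $\beta=O(\log^2n)$ in Lemma 2. □

The theorem also covers the multi-level version of the universal facility location problem of Mahdian and Pál [MP03].

**Corollary 12.** *Theorem 11 remains true if facility $i$ costs $f_i(h)$ when it carries $h$ clients, where $f_i:\{0,\dots,N\}\to\mathbb Q_{\ge0}\cup\{\infty\}$ is nondecreasing and $f_i(0)=0$.*

*Proof.* Round each positive finite value of $f_i$ up to a power of two, obtaining $f'_i$. Replace $i$ by facilities at the same point and level, one for each finite value $\gamma$ of $f'_i$. The facility for $\gamma$ has cost $\gamma$ and capacity $|\{h\ge1:f'_i(h)=\gamma\}|$.

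The new facilities of cost at most $f'_i(h)$ can carry $h$ clients, and together they cost at most $2f'_i(h)\le4f_i(h)$. Conversely, any set of them that can carry $h\ge1$ clients includes one of cost at least $f'_i(h)\ge f_i(h)$. The new instance has $O(n^2)$ points, and we apply Theorem 11 to it. □

Integer demands that may be split among routes are covered as well, provided that they are polynomially bounded. We replace each client by one client for each unit of its demand.

## 5 Concluding Remarks

Hard capacities remove the single shared path on which the uncapacitated multi-level algorithms depend. Theorem 11 shows that the resulting loss is at most polylogarithmic. In particular, the problem cannot be hard to approximate within any fixed power of $n$, unless the hardness assumption fails for randomized algorithms.

We have not obtained a guarantee that is sublinear in $k$ and independent of $n$. The size of the instance enters in three places: the distortion of the embedding, the depth of the tree, and the union bound in Lemma 9. The first seems hardest to avoid, because deficits and surpluses are defined by a laminar family of clusters. It is open whether general metrics admit a guarantee that is polylogarithmic in $k$ alone.

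Demands written in binary are also outside our result, since the dimension of $Q_B$ and the size of the dynamic program grow with the total demand. Finally, the algorithm uses two nested applications of the ellipsoid method and has large constants. A practical version would need a more direct way to find a good draft.
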